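# Liouville's Theorem for Deterministic Samplers via Inflating Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers built from ODEs rely on Liouville's theorem: the flow of $v$ preserves a density $p$ whenever $\operatorname{div}(pv)=0$. The usual proofs differentiate the flow with respect to the initial point. We give a proof that needs no such derivative, no determinant and no change of variables. It follows finitely many particles, inflates a ball around each, and shows by the chain rule that the mass covered cannot decrease. This proves the theorem for every locally Lipschitz field, with no smoothness of $p$. A variant covers continuous fields with unique trajectories, as well as the discontinuous field of the discrete dynamical Gibbs sampler.

## 1 Introduction

Markov Chain Monte Carlo explores a distribution through moves that leave it unchanged. These moves need not be random. Hybrid Monte Carlo (Duane et al., 1987) follows Hamiltonian trajectories, and the billiard sampler of Suzuki (2013) uses no random numbers at all.

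Neklyudov, Bondesan and Welling (2021) placed such methods in one framework. Their main theorem (Theorem 1 in their paper) is Liouville's criterion $\operatorname{div}(pv)=0$ for invariance. They prove it by expanding the Jacobian determinant of the flow, and use it to justify a dynamical version of Gibbs sampling.

The Jacobian calculation is short, but it rests on substantial results. The flow must be shown to be differentiable in the initial point, the determinant must be differentiated, and the change of variables formula must convert the outcome into a statement about mass. The simplest proof we know of, by duality, removes the last two steps and keeps the first.

This paper contributes two arguments. The first removes the remaining step: one explicit test function and the Lipschitz inequality prove the theorem (Section 2). The second uses the same principle for fields that are not Lipschitz, including those of discrete targets (Section 4). The statements are known, and the contribution lies in the proofs. Section 5 compares them with earlier ones.

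## 2 Invariance under ODE Flows

We consider particles that move according to

$$\frac{\mathrm dx}{\mathrm dt}=v(x) \tag{1}$$

in a state space $M$. Here $M$ is an open subset of $\mathbb R^n$ or, more generally, a smooth manifold without boundary embedded in a Euclidean space, such as a torus. Distances and dot products are those of the surrounding space. The density $p\ge0$ is locally integrable, and $\mu(A)=\int_Ap$.

We use the condition $\operatorname{div}(pv)=0$ only in the form

$$\int v\cdot\nabla u\,\mathrm d\mu=0\qquad\text{for every smooth }u\text{ with compact support in }M. \tag{2}$$

When $pv$ is $C^1$, this is integration by parts. Otherwise it is the usual weak meaning of the condition.

Let $g_t(x)$ be the position at time $t$ of the particle started at $x$. We call $p$ *invariant* if $\mu(A)=\mu(A')$ whenever $A,A'$ are Borel sets, the trajectories from $A$ exist on $[0,T]$, and $g_T(A)=A'$. For a continuous flow defined at all times, this is ordinary invariance. The definition also allows some particles to escape in finite time.

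From ODE theory we need only the basic fact that a locally Lipschitz field has unique trajectories, with $g_t(x)$ continuous in $(t,x)$.

The idea of the proof is as follows. If $v$ has Lipschitz constant $L$, nothing can flow out of a ball whose centre follows (1) and whose radius grows like $e^{Lt}$. The same is true of a union of such balls, however many there are and however they overlap. So we can cover a set by very small balls, which are still very small at time $T$.

**Theorem 1 (Liouville's theorem).** *If $v$ is locally Lipschitz and $\operatorname{div}(pv)=0$, then $p$ is invariant under (1).*

*Proof.* Let $g_T(A)=A'$ and let $K\subset A$ be compact. Let $L$ be a Lipschitz constant for $v$ on a compact neighbourhood $S$ of $\bigcup_{0\le t\le T}g_t(K)$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[4,\infty)$.

Cover $K$ by finitely many balls of radius $r$ centred in $K$, and let $y_k(t)$ be the trajectories of their centres. Put

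$$q_k(t,x)=\frac{|x-y_k(t)|^2}{r^2e^{2Lt}},\qquad u(t,x)=1-\prod_k\chi\big(q_k(t,x)\big). \tag{3}$$

Then $0\le u\le1$ and $u(0,\cdot)=1$ on $K$. Also, $u(t,\cdot)$ vanishes beyond distance $2re^{Lt}$ from $g_t(K)$, so for small $r$ its support lies in $S$. On $S$ we have

$$(\partial_t+v\cdot\nabla)\,q_k=\frac{2}{r^2e^{2Lt}}\Big[(x-y_k)\cdot\big(v(x)-v(y_k)\big)-L|x-y_k|^2\Big]\le0 .$$

Since $u$ is a nonincreasing function of each $q_k$, the chain rule gives $(\partial_t+v\cdot\nabla)u\ge0$. By (2),

$$\frac{\mathrm d}{\mathrm dt}\int u\,\mathrm d\mu=\int(\partial_t+v\cdot\nabla)u\,\mathrm d\mu\ge0 .$$

Comparing times $0$ and $T$, we obtain

$$\mu(K)\le\mu\big\{x:\operatorname{dist}(x,g_T(K))\le2re^{LT}\big\}.$$

Letting $r\to0$ gives $\mu(K)\le\mu(g_T(K))\le\mu(A')$. The supremum over $K$ gives $\mu(A)\le\mu(A')$. The field $-v$ satisfies the same hypotheses and carries $A'$ to $A$, so equality holds. ∎

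Every $C^1$ field is locally Lipschitz, so this contains the classical theorem, in $\mathbb R^n$ and on compact manifolds. The proof works unchanged for any nonnegative Borel measure that is finite on compact sets and satisfies (2).

### 2.1 An Example: Hamiltonian Dynamics

Let $p(x,y)=p(x)p(y)$ be a positive $C^1$ density of positions and momenta. Hybrid Monte Carlo uses the field $v=(-\nabla_y\log p,\ \nabla_x\log p)$. Moving the derivatives from $p$ to $u$ gives

$$\int v\cdot\nabla u\,\mathrm d\mu=\int p\sum_i\big(\partial_{y_i}\partial_{x_i}u-\partial_{x_i}\partial_{y_i}u\big)\,\mathrm dx\,\mathrm dy=0 .$$

Hence $p$ is invariant as soon as $\nabla\log p$ is locally Lipschitz. This includes potentials that are not twice differentiable, such as the Huber loss.

## 3 Dynamical Gibbs on Continuous State Spaces

For a positive density on $\mathbb R^n$ or on a torus, Neklyudov et al. (2021) define the dynamical Gibbs sampler by

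$$v_i(x)=\frac{c_i}{p(x_i\,|\,x_{\setminus i})}, \tag{4}$$

where the $c_i$ are constants and $x_{\setminus i}$ omits the $i$-th coordinate.

The product $pv_i=c_i\,p(x_{\setminus i})$ does not depend on $x_i$. Integrating in that coordinate first, we find

$$\int v\cdot\nabla u\,\mathrm d\mu=\sum_ic_i\int p(x_{\setminus i})\Big(\int\partial_iu\,\mathrm dx_i\Big)\mathrm dx_{\setminus i}=0 . \tag{5}$$

This verifies (2) without differentiating $p$, and Theorem 1 gives the following.

**Corollary 1.** *The dynamical Gibbs sampler preserves its target whenever the field (4) is locally Lipschitz.*

On $\mathbb R^n$, particles can reach infinity in finite time. Neklyudov et al. continue their motion by mapping the space to a cube and gluing opposite faces. The density then vanishes on the seams, where (4) is no longer a finite vector field. Appendix A.3 treats this continuation by a classical change of time.

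## 4 Dynamical Gibbs on Discrete State Spaces

Now let $p$ be a positive distribution on $\prod_i\{0,\dots,d_i-1\}$. Spread the mass of each state $a$ uniformly over the cell $a+[0,1)^n$, and extend periodically. For nonzero $c_i$, the field (4) is of the following kind.

**Definition 1.** A field on $\mathbb R^n$ is *cellular* if it is bounded and constant on each cell, and each component has a fixed sign and is bounded away from zero.

Trajectories are understood as solutions of $x(t)=x(0)+\int_0^tv(x(s))\,\mathrm ds$. Each coordinate is strictly monotone with bounded speed, so a trajectory meets cell walls at only finitely many times in any bounded interval. In between it moves in a straight line. At a wall, including an edge or a corner, the signs determine the next cell. Trajectories therefore exist and are unique in both directions of time.

Such a field has no Lipschitz constant unless it is constant. We replace the inflating balls by the set of all points that a slightly inaccurate Euler scheme can reach. The same device handles merely continuous fields, for which we assume the uniqueness that is needed to speak of a flow.

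**Theorem 2 (Liouville's theorem for rough fields).** *Suppose that $v$ is either*

*(a) continuous on an open set $M\subset\mathbb R^n$, with unique trajectories in both directions of time, or*

*(b) cellular on $M=\mathbb R^n$.*

*If $\operatorname{div}(pv)=0$, then $p$ is invariant under (1).*

The proof is in Appendices A.1 and A.2, where case (a) is also extended to compact manifolds. It does not pass through the smooth case.

**Corollary 2.** *The dynamical Gibbs sampler preserves every positive discrete target, spread over the cells of the torus $\prod_i\mathbb R/d_i\mathbb Z$.*

*Proof.* Suppose first that all $c_i\ne0$. Calculation (5) applies to the periodic extension, so the flow on $\mathbb R^n$ preserves the periodic measure by Theorem 2. Lift a Borel subset $A$ of the torus to $\tilde A\subset\prod_i[0,d_i)$. Since $g_T$ is a bijection that commutes with the periods, $g_T(\tilde A)$ projects one-to-one onto $g_T(A)$. Hence $A$ and $g_T(A)$ have the same mass.

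Coordinates with $c_i=0$ do not move. If there are any, condition on them, apply the first case, and integrate. ∎

## 5 Related Work

The closest earlier proofs are of three kinds.

The *Jacobian proof* is the classical one (Arnold, 1989; Cornfeld et al., 1982), and Neklyudov et al. (2021) give its infinitesimal form. For discrete targets they add a first-order balance of the mass in each cell. One also needs the density to stay uniform inside the cells, which Corollary 2 provides.

The *duality proof* observes that $u(t,x)=f(g_{-t}(x))$ solves $(\partial_t+v\cdot\nabla)u=0$, so that $\int u\,\mathrm d\mu$ is constant by (2). See Ambrosio et al. (2008, Proposition 8.1.7) and the simplified treatment of Bonicatto et al. (2023, Proposition 5.1). This proof is our starting point. Its work lies in showing that $u$ is an admissible test function. For $C^1$ fields that is the theorem on differentiable dependence on initial conditions, and Lipschitz fields need a further argument.

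The *superposition principle* (Ambrosio et al., 2008, Theorem 8.2.1) represents nonnegative solutions of the continuity equation by measures on trajectories. For bounded fields with unique trajectories it implies the invariance of probability densities satisfying (2); see Bernard (2012, Corollary 8). Its standard proof mollifies the equation, applies the smooth theory, and takes a limit of measures on path space.

| Proof | Fields covered | Main tools |
|---|---|---|
| Jacobian | $C^1$, with $p\in C^1$ | differentiability of the flow, derivative of the determinant, change of variables |
| Duality | $C^1$; Lipschitz with more work | differentiability of the flow, chain rule |
| **Theorem 1** | locally Lipschitz | chain rule |
| Superposition | bounded, with unique trajectories | the smooth case, mollification, compactness of measures on paths |
| **Theorem 2** | continuous with unique trajectories, or cellular | Euler polygons, mollification, Taylor's formula |

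Our proof of Theorem 1 gains on the duality proof in three ways: 1) the test function is an explicit formula in finitely many trajectories; 2) its smoothness is evident, so no regularity theory for the flow is needed beyond continuity; 3) Lipschitz fields cost nothing extra. A reader who takes differentiability of the flow for granted can write the $C^1$ duality proof in fewer lines. The saving here is that this theorem leaves the argument and no other takes its place.

Several ideas are borrowed. The inequality for $q_k$ is the estimate behind the usual uniqueness proof for Lipschitz ODEs. Cutoffs whose boundaries outrun the flow are familiar from Kruzhkov (1970). The fact that one-sided transport inequalities suffice for nonnegative solutions is used by Lions and Seeger (2023). Perturbing the dynamics before mollifying, as in Appendix A.2, is the idea behind the smooth Lyapunov functions of Clarke et al. (1998) and the "shaking of coefficients" of Krylov (2000). Lemma 1 is the polygon argument from Peano's existence theorem, and Lemma 2 is classical (see Cornfeld et al., 1982). We are not aware of an earlier proof of Liouville's theorem by construction (3) or by the sets of Appendix A.2.

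## 6 Conclusion

Liouville's theorem does not require knowing how a flow distorts volume. It is enough to surround a moving set by a thin, smooth envelope from which nothing escapes. For Lipschitz fields the envelope is given by (3), and for rougher fields Euler's method produces it.

These arguments concern invariance only. The conjecture of Neklyudov et al. on the ergodicity of dynamical Gibbs in higher dimensions is not addressed here.

## A Proofs

Nothing in this appendix is used in the proof of Theorem 1.

### A.1 Euler polygons

Let $v$ be as in Theorem 2, and write $B(x,r)$ for the open ball. An *$\varepsilon$-polygon* is a piecewise linear path with vertices $y_k$ at times $kh$, where $0<h\le\varepsilon$ and

$$y_{k+1}=y_k+h\,v(x_k)\qquad\text{for some }x_k\in M\cap B(y_k,\varepsilon).$$

**Lemma 1.** *Suppose the trajectory from $x$ exists on $[0,T]$. For every $\delta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-polygon $y$ starting in $B(x,\varepsilon)$ satisfies $|y(t)-g_t(x)|<\delta$ at all times $t\le T$ at which it is defined.*

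*Proof.* Shrink $\delta$ so that the closed $2\delta$-neighbourhood of the trajectory lies in $M$. The field is bounded there.

If the claim fails, there are $\varepsilon_j$-polygons $y^j$ with $\varepsilon_j\to0$ and $y^j(0)\to x$, and first times $t_j\le T$ at which $|y^j(t_j)-g_{t_j}(x)|=\delta$. Hold $y^j$ constant after time $t_j$. Once $\varepsilon_j<\delta$, all earlier slopes are values of $v$ in the neighbourhood above, so the paths are uniformly Lipschitz. By the Arzelà–Ascoli theorem we may assume that $t_j\to\tau$ and $y^j\to y$ uniformly. Then $|y(\tau)-g_\tau(x)|=\delta$.

For $s<\tau$, the right slope of $y^j$ at $s$ is the value of $v$ at a point that tends to $y(s)$. Moreover, $v$ is continuous at $y(s)$ for all but finitely many $s<\tau$. In case (a) this is assumed. In case (b), each coordinate of $y$ is strictly monotone on $[0,\tau]$, because the slopes have a fixed sign and are bounded away from zero. So $y$ meets walls at finitely many times.

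Dominated convergence now gives $y(t)=x+\int_0^tv(y(s))\,\mathrm ds$ on $[0,\tau]$. By uniqueness $y(\tau)=g_\tau(x)$, a contradiction. ∎

The lemma also shows that $g_T$ is continuous on its domain. Indeed, for $x'$ in that domain and in $B(x,\varepsilon)$, a fine enough polygon from $x'$ ends within $\delta$ of both $g_T(x)$ and $g_T(x')$. The same holds for the inverse of $g_T$, which is the flow of $-v$.

### A.2 Proof of Theorem 2

Let $g_T(A)=A'$ with $T>0$. Take a compact set $K\subset A$ and an open set $U$ with $A'\subset U\subset M$. It suffices to prove $\mu(K)\le\mu(U)$. The supremum over $K$ and the infimum over $U$ then give $\mu(A)\le\mu(A')$, and the field $-v$ gives the reverse inequality.

**Choice of scale.** There are $\varepsilon>0$ and a compact set $S\subset M$ such that every $\varepsilon$-polygon starting at distance less than $\varepsilon$ from $K$ satisfies

$$B(y(t),\varepsilon)\subset S\quad(0\le t\le T),\qquad B(y(T),\varepsilon)\subset U, \tag{6}$$

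as long as it is defined.

To see this, choose $\delta_x$ for each $x\in K$ so that the closed $2\delta_x$-neighbourhood of its trajectory lies in $M$ and $B(g_T(x),2\delta_x)\subset U$. Take $\varepsilon_x\le\delta_x$ from Lemma 1, and cover $K$ by finitely many balls $B(x,\varepsilon_x/2)$. Let $\varepsilon$ be the least of their radii, and let $S$ be the union of the corresponding closed neighbourhoods.

**Test functions.** Let $h=T/N\le\varepsilon$. The possible $k$-th vertices of these polygons with step $h$ form the open sets

$$E_0=\{y:\operatorname{dist}(y,K)<\varepsilon\},\qquad E_{k+1}=\bigcup_{x\in M}\Big[\big(E_k\cap B(x,\varepsilon)\big)+h\,v(x)\Big].$$

Fix a smooth probability density $\rho$ supported in $B(0,\varepsilon)$, and for $0\le k\le N$ set

$$u_k(x)=\int\mathbf 1_{E_k}(x+z)\,\rho(z)\,\mathrm dz .$$

These functions are smooth on $\mathbb R^n$ and take values in $[0,1]$, and $u_0=1$ on $K$. By (6), they are supported in $S$, and $u_N=0$ outside $U$. Their second derivatives are bounded by the $L^1$ norms of those of $\rho$, whatever $k$ and $N$ are.

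**The mass inequality.** If $x\in S$, $|z|<\varepsilon$ and $x+z\in E_k$, then $x+hv(x)+z\in E_{k+1}$ by definition. Together with Taylor's formula, this gives, for $x\in S$,

$$u_k(x)\le u_{k+1}\big(x+hv(x)\big)\le u_{k+1}(x)+h\,v(x)\cdot\nabla u_{k+1}(x)+Ch^2,$$

where $C$ depends only on $\rho$ and $\sup_S|v|$. Integrate over $S$ against $\mu$. The gradient term vanishes by (2), and summing over $k<N$ yields

$$\mu(K)\le\int u_0\,\mathrm d\mu\le\int u_N\,\mathrm d\mu+NCh^2\mu(S)\le\mu(U)+\frac{CT^2\mu(S)}{N}.$$

Let $N\to\infty$. ∎

Case (a) extends to a compact manifold. Partition it into finitely many Borel pieces, each with closure inside a chart. For all small $T$, the trajectories from each piece stay in its chart. Condition (2) holds in that chart, so $g_T$ preserves the mass of every Borel subset of every piece. Summing over the pieces and iterating in time gives invariance.

### A.3 Rescaling time

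This section covers fields $v=w/p$ for which $p$ has zeros.

**Lemma 2.** *On a torus, let $w$ be Lipschitz and divergence free, with flow $\psi_s$. Let $p$ be continuous and positive almost everywhere. Then*

$$a_x(s)=\int_0^sp(\psi_\sigma x)\,\mathrm d\sigma$$

*is an increasing bijection of $\mathbb R$ for almost every $x$. The flow of $w/p$, defined by $g_{a_x(s)}(x)=\psi_s(x)$, preserves $p$.*

*Proof.* By Theorem 1, $\psi_s$ preserves volume. By Fubini's theorem, almost every trajectory spends zero time in $\{p=0\}$, so $a_x$ is strictly increasing.

Poincaré's recurrence theorem states that, under a map preserving a finite measure, almost every point of a measurable set returns to that set infinitely often. Applied to $\psi_{\pm1}$ and the sets $\{x:a_x(1)>1/m\}$, $m=1,2,\dots$, it shows that $a_x$ is onto for almost every $x$.

For bounded Borel $f$, put $I(t)=\int f(g_tx)\,p(x)\,\mathrm dx$. Replace $x$ by $\psi_sx$, integrate over $0\le s\le R$, and substitute $\tau=a_x(s)$. This gives

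$$R\,I(t)=\int\mathrm dx\int_0^{a_x(R)}f(g_{t+\tau}x)\,\mathrm d\tau .$$

The inner integral differs from its value at $t=0$ by at most $2|t|\sup|f|$. Dividing by $R$ and letting $R\to\infty$ gives $I(t)=I(0)$. ∎

Applying $\tanh$ to each coordinate turns (4) into the Gibbs field of the transformed density. Suppose that density is Lipschitz on the glued torus, as it is for Gaussian targets. Then $w_i=c_i\,p(x_{\setminus i})$ is Lipschitz, and it is divergence free by (5). Lemma 2 shows that the glued sampler preserves its target.
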